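# Cubic Regularization on Small Hyper-parameter Spaces: The Worst-Case Iteration Exponent Is min{n, 3}/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic relaxation turns the tuning of discrete hyper-parameters into a smooth problem. Shen et al. showed that cubic regularization reaches an $\epsilon$-second-order stationary point of this problem in $O(\epsilon^{-3/2})$ iterations. However, their analysis does not use the product structure of the relaxation. We determine how far the exponent can be improved for the softmax relaxation of $n$ hyper-parameters with at most $k$ values each, a metric in $[0,1]$, and a fixed regularization parameter. First, we prove the bounds $O(k^2\epsilon^{-1/2})$ for $n=1$ and $O(k^4\epsilon^{-1})$ for $n=2$, allowing small errors in the derivatives. Then, we construct metrics and initial points, with $k$ polylogarithmic in $1/\epsilon$, on which the method with exact derivatives needs $\epsilon^{-\min\{n,3\}/2}$ iterations up to logarithmic factors. Thus, on such small spaces, the exponent $3/2$ can be improved exactly when $n\le2$. For $n\ge7$, it is attained even from the uniform initialization.

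## 1 Introduction

Many hyper-parameters are categorical, and many validation metrics are not differentiable. Stochastic relaxation handles both cases by sampling configurations from a parameterized distribution and minimizing the expected metric. Shen et al. [1] apply cubic regularization [2] to this objective and prove that $O(\epsilon^{-3/2})$ iterations suffice for second-order stationarity. Each iteration trains a batch of models, so this is also the number of sequential training rounds.

The exponent $3/2$ is tight for general smooth functions [4; 5]. However, a softmax relaxation is far from general. It is determined by a finite table, and it is linear in the distribution of each hyper-parameter. In particular, upward curvature at a stationary point always comes with downward curvature, which cubic regularization exploits. This rules out the narrow valleys that often slow down optimization, and suggests that a better rate may hold on small search spaces.

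We show that the answer depends on the number of hyper-parameters. For a bounded metric and a fixed regularization parameter, our contributions are as follows:

- We improve the exponent to $1/2$ for one hyper-parameter and to $1$ for two, with polynomial dependence on the number of values. These bounds tolerate derivative errors of the order allowed in [1].
- We prove matching lower bounds for exact derivatives and worst-case initialization, and show that three hyper-parameters already attain the exponent $3/2$. The hard search spaces have only polylogarithmically many configurations. With seven hyper-parameters, the initialization of [1] suffices.
- We show that gradient descent with a fixed step size and worst-case initialization can need nearly $\epsilon^{-2}$ iterations with two hyper-parameters. In this case the Hessian gives a quadratic speedup.

## 2 Related Works

### 2.1 Stochastic Relaxation

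A stochastic relaxation is a one-step policy optimization problem. Cubic regularization has been analyzed in that setting with [8] and without [7] variance reduction. Recent lower bounds for policy optimization [9] concern sample counts under black-box feedback.

For softmax policies, gradient methods can be extremely slow to approach a global optimum [10]. Related dynamics can be extremely slow to approach an equilibrium of a potential game [11]. These results rely on long plateaus where the gradient in the logits is tiny. They do not give lower bounds for stationarity, which require the gradient to stay above $\epsilon$ throughout.

### 2.2 Cubic Regularization

The $O(\epsilon^{-3/2})$ rate is due to Nesterov and Polyak [2], and its stochastic version to Tripuraneni et al. [6]. The closest lower bounds use a function interpolated through the prescribed iterates [4], or a chain whose dimension is polynomial in $1/\epsilon$ [5]. Neither is the relaxation of a small table. Faster asymptotic rates are known for a fixed objective with the Kurdyka–Łojasiewicz property [12].

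We borrow several classical ideas:

- Bounding the set of near-critical values goes back to Yomdin [15].
- The instability of mixed equilibria caused by a zero diagonal appears in [18].
- Our example with two hyper-parameters uses a Klee–Minty cube [14].
- Repeated angle doubling comes from Nesterov's Chebyshev–Rosenbrock function [13].
- We select an unstable trajectory by Ważewski's retraction argument [16].

## 3 Methodology

### 3.1 Problem Formulation

Let $z=(z_1,\dots,z_n)$, where each $z_i$ has at most $k$ values. Let $H(z)\in[0,1]$ be the validation metric after exact lower-level training. The relaxation in [1, Section 4.2.1] is

$$\mathcal J(\theta)=\sum_zH(z)\prod_{i=1}^np_{i,z_i},\qquad p_{ia}=\frac{e^{\theta_{ia}}}{\sum_be^{\theta_{ib}}}.$$

**Lemma 3.1.** *The Hessian of $\mathcal J$ has norm at most $1/2$ and is $3$-Lipschitz.*

The proof is in Appendix A. We fix $\rho\ge3$, and constants may depend on $\rho$. Algorithm 1 of [1] computes estimates $g^m,B^m$ of the gradient and Hessian, and sets

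$$\theta^{m+1}=\theta^m+\Delta^m,\qquad \Delta^m\in\arg\min_\Delta\ (g^m)^\top\Delta+\tfrac12\Delta^\top B^m\Delta+\tfrac\rho6\|\Delta\|^3.\tag{1}$$

**Definition 3.2.** A point is *$\epsilon$-second-order stationary* if $\|\nabla\mathcal J\|\le\epsilon$ and $\nabla^2\mathcal J\succeq-\sqrt{\rho\epsilon}\,I$ there. We write $T_\epsilon$ for the index of the first such iterate.

### 3.2 Proposed Constructions

We first outline the ideas. A step at gradient norm $\epsilon$ lowers $\mathcal J$ by about $\epsilon^{3/2}$. A long run must therefore pass through nearly second-order stationary points with a wide range of values. For $n=1$, all such values lie within about $\epsilon$ of a table entry. For $n=2$, they lie within about $\sqrt\epsilon$ of one. This gives the upper bounds.

For the lower bounds, we use tables that are symmetric in the hyper-parameters. When all $n$ distributions coincide, $\mathcal J$ can be any polynomial of degree $n$ in the probabilities. The method preserves this symmetry as long as the Hessian is small compared with the square root of the gradient norm.

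For $n=2$, we keep the Hessian small by scaling the whole table down to about $\sqrt\epsilon$. Approximate conservation laws of the logits then keep the gradient above $\epsilon$ for about $1/\epsilon$ steps.

For $n=3$, the table cannot be scaled down this far. We instead construct a cubic whose value changes substantially along an exponentially long curve on which its gradient is tiny. Every large Hessian entry involves a probability that is nearly zero, so it is small in the logits. Weak Lagrange terms keep the iterates near this curve.

### 3.3 Theoretical Analysis

**Assumption 3.3.** For $m<T_\epsilon$,
$$\|g^m-\nabla\mathcal J(\theta^m)\|\le\epsilon/200,\qquad \|B^m-\nabla^2\mathcal J(\theta^m)\|\le\sqrt{\rho\epsilon}/200.$$

Up to the constants, this is the event that [1, Lemmas B.3 and B.5] obtain with high probability from batches of about $\epsilon^{-2}$ inexactly trained models.

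**Theorem 3.4.** *Let $0<\epsilon\le1/2$. Under Assumption 3.3, for every $H$ and $\theta^0$:*

1. *If $n=1$, then $T_\epsilon=O(k^2\epsilon^{-1/2})$.*
2. *If $n=2$, then $T_\epsilon=O(k^4\epsilon^{-1})$.*
3. *For all $n$ and $k$, $T_\epsilon\le C_{n,k}\,\epsilon^{-1/2}\log(1/\epsilon)$, where $C_{n,k}$ does not depend on $H$ or $\theta^0$.*

By part 3, any exponent above $1/2$ requires a search space that grows as $\epsilon\to0$. Our main result shows that polylogarithmic growth is enough. Its proof is in Appendix B.

**Theorem 3.5.** *There is a constant $C$ such that the following holds for every $n\ge1$ and all sufficiently small $\epsilon$. There exist $k\le\log^C(1/\epsilon)$, a metric $H$ and a point $\theta^0$ for which (1) with exact derivatives satisfies*

$$\|\nabla\mathcal J(\theta^m)\|>\epsilon\qquad\text{for all }m\le\frac{\epsilon^{-\min\{n,3\}/2}}{\log^C(1/\epsilon)}.$$

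*For $n=1$ and for $n\ge7$, one can take $\theta^0=\mathbf 1$, as in [1].*

**Proposition 3.6.** *For $n=2$, exact gradient descent with any fixed step size in $(0,1]$ satisfies the same lower bound with exponent $2$, for a suitable $H$ and $\theta^0$.*

**Comparison with existing works.** Table 1 summarizes the exponents. The bound in [1] holds for every initial point and includes the case of exact derivatives. Hence no guarantee with the same scope can have exponents below those in the table.

Table 1: Iteration exponents of cubic regularization for polylogarithmic $k$.

| Hyper-parameters | Bound in [1] | Worst case | Initialization in our example |
|---|---|---|---|
| $1$ | $3/2$ | $1/2$ | uniform |
| $2$ | $3/2$ | $1$ | chosen |
| $3$ to $6$ | $3/2$ | $3/2$ | chosen |
| $7$ or more | $3/2$ | $3/2$ | uniform |

## 4 Conclusion

For softmax relaxations with a bounded metric and polylogarithmically many values per hyper-parameter, the worst-case iteration exponent of cubic regularization with fixed $\rho$ is $\min\{n,3\}/2$. The lower bounds are specific to the method, as they must be on spaces small enough to enumerate. They use exact derivatives, and we do not claim that they survive the sampling noise of batches of size $\epsilon^{-2}$. The exponent under uniform initialization remains open for $2\le n\le6$.

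## A Proofs for the Upper Bounds

We use the following characterization [3, Theorem 3.1]. A minimizer in (1) satisfies

$$g+(B+\lambda I)\Delta=0,\qquad B+\lambda I\succeq0,\qquad\lambda=\rho\|\Delta\|/2,\tag{2}$$

and it is unique if $B+\lambda I\succ0$. By (2), its model value is at most $-\rho\|\Delta\|^3/12$.

### A.1 Lemma 3.1

*Proof.* For a unit vector $e$, let $S=\sum_i(e_{i,z_i}-\mathbb Ee_{i,z_i})$. The summands are independent, and the $i$-th has range at most $\sqrt2\|e_i\|$. Hence $\mathbb ES^2\le1/2$ and $\mathbb ES^4\le7/4$. The second and third derivatives of $\mathcal J$ along $e$ are
$$\mathbb E[(H-\mathcal J)S^2]\quad\text{and}\quad\mathbb E[(H-\mathcal J)(S^3-3S\,\mathbb ES^2)].$$
Their absolute values are at most $1/2$ and $3$. The norm of a symmetric tensor is attained on the diagonal, so the claim follows. ∎

### A.2 Theorem 3.4

*Proof.* Let $r=\|\Delta^m\|$ and $\gamma_m=4\rho r^2$. Taylor's theorem and (2) give

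$$\|\nabla\mathcal J(\theta^{m+1})\|\le\rho r^2+\frac{\epsilon+r\sqrt{\rho\epsilon}}{200},\qquad\nabla^2\mathcal J(\theta^{m+1})\succeq-\Big(\frac{3\rho r}2+\frac{\sqrt{\rho\epsilon}}{200}\Big)I.$$

So $\theta^{m+1}$ is $\max\{\epsilon,\gamma_m\}$-second-order stationary. If $m+1<T_\epsilon$, then $\gamma_m>\epsilon$, and the step lowers $\mathcal J$ by at least

$$\rho r^3/12-\epsilon r/200-\sqrt{\rho\epsilon}\,r^2/400\ge\rho r^3/24.$$

In particular, $\gamma_m=O(1)$.

Suppose that the values of $\mathcal J$ at $\gamma$-second-order stationary points lie in $N$ intervals of length $\ell(\gamma)$. Then the number of these steps with $\gamma_m\in(\gamma/2,\gamma]$ is at most

$$N\big(1+O(\ell(\gamma)\gamma^{-3/2})\big).\tag{3}$$

Each part follows by summing (3) over $\gamma=2\epsilon,4\epsilon,\dots,O(1)$, with $N$ and $\ell$ as below. Write $A_{ia}=\mathbb E[H\mid z_i=a]-\mathcal J$, so that $\partial_{ia}\mathcal J=p_{ia}A_{ia}$.

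**Part 1.** A most likely value $a$ has $|H(a)-\mathcal J|\le k\gamma$. Thus $N=k$ and $\ell=2k\gamma$.

**Part 2.** Let $a,b$ be most likely values of the two hyper-parameters. The corresponding $2\times2$ submatrix of the Hessian has diagonal entries $(1-2p_{1a})\partial_{1a}\mathcal J$ and $(1-2p_{2b})\partial_{2b}\mathcal J$, both at most $\gamma$. Its off-diagonal entry is

$$p_{1a}p_{2b}\big(H(a,b)-\mathcal J-A_{1a}-A_{2b}\big).$$

By the eigenvalue condition, this entry has absolute value at most $\gamma+\sqrt{\rho\gamma}$. Hence $|H(a,b)-\mathcal J|=O(k^2\sqrt\gamma)$. Thus $N=k^2$ and $\ell=O(k^2\sqrt\gamma)$.

**Part 3.** In the variables $p$, both $\mathcal J$ and $\nabla_\theta\mathcal J$ are polynomials. For each value $h$ attained where $\|\nabla_\theta\mathcal J\|\le\gamma$, choose such a point $p(h)$, semialgebraically in $(H,\gamma,h)$. This is possible by definable choice [17].

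By cell decomposition [17], the set of these values splits into at most $N(n,k)$ points and intervals, on each of which the coordinates of $p(h)$ are $C^1$ and monotone. Now $d\mathcal J=\sum A_{ia}\,dp_{ia}$ and $|A_{ia}|\le\min\{1,\gamma/p_{ia}\}$. So each interval has length at most

$$nk\int_0^1\min\{1,\gamma/p\}\,dp=O\big(nk\gamma\log(2+1/\gamma)\big).\qquad∎$$

## B Proofs for the Lower Bounds

All derivatives are now exact. A hyper-parameter on which $H$ does not depend has no effect on (1). It therefore suffices to treat $n=1,2,3,7$.

### B.1 Preliminary Lemma

Let $2\le n\le7$ and $k\ge2d$. Call $\theta$ *symmetric* if all hyper-parameters have the same logit vector $\vartheta\in\mathbb R^k$ and $\vartheta_{d+1}=\dots=\vartheta_k$. At such a point, let $p$ be the common distribution, and put $x_a=kp_a$ for $a\le d$.

Let $F(x)$ be a polynomial of degree at most $n$. Replace each monomial $x_{a_1}\cdots x_{a_l}$ by $k^l$ times the average of $\prod_j\mathbf 1[z_{i_j}=a_j]$ over distinct $i_1,\dots,i_l$, and add $1/2$. This defines a table $H_F$ with $\mathcal J=1/2+F(x)$ whenever the $n$ distributions coincide. Its entries lie in $[0,1]$ if the absolute coefficients of $F$ sum to at most $k^{-n}/2$. Define

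$$G_a=x_a\partial_aF,\qquad\Gamma_{ab}=x_ax_b\partial_{ab}F,\qquad\omega=\sqrt{d/k}+\frac{\|\Gamma\|+\|G\|}{\|G\|^{1/2}}.$$

**Lemma B.1.** *Consider a symmetric point with all $x_a\le4$ and $G\ne0$. If $d/k$ is sufficiently small, then $\|\nabla\mathcal J\|=\Theta(\|G\|)$. If $\omega$ is sufficiently small, then the step is unique, preserves symmetry, and depends continuously on the point and on $F$. Moreover, $\lambda,\|\Delta\|=\Theta(\|G\|^{1/2})$, and along $\theta+h\Delta$, $0\le h\le1$,*

$$\frac{d}{dh}\log x=-\frac{G+O(\omega\|G\|)}{n\lambda}.$$

*Proof.* Pad $G$ and $\Gamma$ with zeros, and let $\Pi=I-p\mathbf 1^\top$. Each block of the gradient $g$ equals $g_1=\Pi G/n$. The diagonal blocks of the Hessian $B$ are $\operatorname{diag}(g_1)-pg_1^\top-g_1p^\top$. The off-diagonal blocks are $\Pi\Gamma\Pi^\top/(n(n-1))$.

Since $\|p\|\le2/\sqrt k$, the map $\Pi-I$ has norm at most $2\sqrt{d/k}$ on the first $d$ coordinates. This gives the first claim, and $\|B\|=O(\omega\|G\|^{1/2})$.

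By (2), $\big|\|g\|-\rho\|\Delta\|^2/2\big|\le\|B\|\|\Delta\|$. Hence $\lambda=\Theta(\|G\|^{1/2})$ and $\|B\|=O(\omega\lambda)$. So $B+\lambda I\succ0$ and the step is unique. Uniqueness implies symmetry and continuity.

Finally, $\Delta=-(g+B\Delta)/\lambda$ and $\frac d{dh}\log x_a=\Delta_{1a}-p^\top\Delta_1$. Over $a\le d$, the last term has norm $O(\omega\|\Delta\|)$. ∎

### B.2 One Hyper-parameter

Take $H=(0,1)$ and equal initial logits. Then $\|g\|=\sqrt2p_1p_2$ and $\|B\|\le\sqrt2\|g\|$, so (2) gives $\|\Delta\|=O(\|g\|^{1/2})$. The function $\log\|g\|$ is $\sqrt2$-Lipschitz in $\theta$. Hence $\|g\|^{-1/2}$ grows by $O(1)$ per step, and $\Omega(\epsilon^{-1/2})$ steps are needed. ∎

### B.3 Two Hyper-parameters

Let $L$ be large, $k=L^3$, and $\beta=(1-1/L)/2$. Use $d=2L$ variables $x_j^\pm$, $1\le j\le L$. Put $\sigma_j=x_j^++x_j^-$, $y_j=x_j^+-x_j^-$ and $y_{L+1}=0$. Define

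$$c_j=\sigma_j+\beta y_{j+1}-2,\qquad F=A\big(\|c\|^2+L^{-3}y_1\big),\qquad A=2^{-L}L^{-7}.$$

Let $w_a=e^{-\vartheta_a}$, and let $w_*$ be its common value for $a>d$. Set

$$u_j=w_j^+-w_j^-,\qquad s_j=w_j^++w_j^--2w_*,\qquad W_j=4^{L-j}L^3.$$

**Initial point.** Take $w_*=1$ and $x_j^-=1/(\alpha W_j)$, where $\alpha=2\beta/(1+4\beta)<1/3$. Solving $c_j=0$ for $j=L,\dots,1$ gives $x_j^+\in[0.9,2]$. Since $w_a=(1+O(L^{-2}))/x_a$, both $-u_j$ and $s_j$ equal $\alpha W_j(1+O(L^{-2}))$. Therefore

$$u_{j+1}=\beta(s_j-W_j/2)+O(W_j/L^2).\tag{4}$$

We prove by induction that the iterates up to index $4^L$ are symmetric and satisfy

$$1/2\le w_*\le2,\qquad|u_j|\le W_j\quad\text{for all }j.\tag{5}$$

**Consequences of descent.** At any symmetric iterate, $F$ is at most its initial value, so $\|c\|^2\le L^{-3}(2+|y_1|)$. The definition of $c$ gives $\sigma_j\le(2+\|c\|)/(1-\beta)$. Hence $\|c\|=O(L^{-3/2})$ and $\sigma_j\le4$. In turn, $\sigma_j\ge2-4\beta-\|c\|\ge1/L$.

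If also $w_*\in[1/2,2]$, then $x_aw_a=\Theta(1)$, and so

$$\min\{w_j^+,w_j^-\}=O(L),\qquad-4\le s_j\le|u_j|+O(L).\tag{6}$$

**The gradient is large under (5).** Put $\mu_j=2c_j$ and $\beta\mu_0=L^{-3}$. Then

$$\partial F/\partial x_j^\pm=A(\mu_j\pm\beta\mu_{j-1}).\tag{7}$$

One of $x_j^\pm$ is at least $1/(2L)$, so $|\mu_j|\ge\beta|\mu_{j-1}|-2L\|G\|/A$. Iterating gives
$$\beta|\mu_{L-1}|\ge L^{-3}\beta^{L-1}-4L\|G\|/A.$$
By (5) and (6), both $x_L^\pm$ are $\Omega(L^{-3})$. So (7) also gives $\beta|\mu_{L-1}|=O(L^3\|G\|/A)$. Together,

$$\|G\|=\Omega(A2^{-L}L^{-6}).\tag{8}$$

Since $\|G\|,\|\Gamma\|=O(A)$, Lemma B.1 applies with $\omega=O(L^{-1/2})$. The next iterate is therefore symmetric.

**Conservation laws.** Write $g,\Delta$ for one block, and view $H_F$ as a matrix. Let $\tilde p=p+\operatorname{diag}(p)\Pi^\top\Delta$ be the linearized next distribution, with coordinates $\tilde x$. Differentiating $g_a=p_a((H_Fp)_a-\mathcal J)$ in (2) gives

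$$-\lambda\Delta_a=p_a\big((H_F\tilde p)_a-\tilde{\mathcal J}\big)+g_a(\Delta_a-p^\top\Delta),$$

where $\tilde{\mathcal J}$ does not depend on $a$. The last term is $O(\lambda\|\Delta\|^2)$. The product $p_aw_a=\Theta(1/k)$ does not depend on $a$ either, and $(H_F\tilde p)_a-(H_F\tilde p)_k=\frac k2\partial_aF(\tilde x)$. Hence one step changes $w_a-w_*$ by

$$\tau\,\partial_aF(\tilde x)+O\big((w_a+1)\|\Delta\|^2\big),\tag{9}$$

with a common factor $\tau=O(1/\lambda)$.

By (7), the main terms cancel in $u_{j+1}-\beta s_j$, which thus changes by $O(W_j\|\Delta\|^2)$. Descent gives $\sum_m\|\Delta^m\|^3=O(A)$. Over at most $4^L$ steps, Hölder's inequality yields

$$\sum_m\|\Delta^m\|^2=O\big((4^LA^2)^{1/3}\big)=O(L^{-4}).\tag{10}$$

So (4) holds at the next iterate, with a constant independent of the iteration.

**Closing the induction.** By (2), the sum of the logits is conserved. Each of the first $2L$ logits is $O(L)$, so $|\log w_*|=O(L^2/k)=o(1)$.

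The main term in (9) changes $u_1$ by $O(A/\lambda)\le1$ per step. Thus $|u_1|\le W_1/3+4^L+o(W_1)\le W_1$. If $|u_j|\le W_j$, then (4) and (6) give

$$|u_{j+1}|\le\big(1-1/L+O(L^{-2})\big)W_{j+1}\le W_{j+1}.$$

This proves (5). By (8), the gradient norm is $\Omega(4^{-L}L^{-13})$ for $4^L$ steps. Taking the largest $L$ for which this bound exceeds $\epsilon$ proves Theorem 3.5 for $n=2$. ∎

*Proof of Proposition 3.6.* Use the same construction with $A=L^{-8}$, which still gives a table in $[0,1]$. Gradient descent preserves symmetry automatically. It satisfies (9) with $\tilde x=x$ and $\tau=O(1)$. By Lemma 3.1, each step lowers $\mathcal J$ by at least $\|\Delta\|^2/2$, so $\sum_m\|\Delta^m\|^2=O(A)$ replaces (10). The induction is otherwise unchanged. Now (8) gives gradient norm $\Omega(2^{-L}L^{-14})$ for $4^L$ steps. ∎

### B.4 Following a Prescribed Curve

Let $\eta$ be a power of two in $[L^{-C_0}/2,L^{-C_0}]$. From now on, $\tilde O(\cdot)$ hides a factor $L^C$ with **$C$ independent of $C_0$**. We choose $C_0$ large and then let $L$ be large. Thus every $\tilde O(\eta)$ term is small.

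**The curve.** For $0\le j\le L$ and $1\le l\le L^3$, put $\phi_j=2^{-j}\phi$ and $\zeta_{jl}(\phi)=\exp(\pi\mathrm i\,l\phi_j/10)$. These functions satisfy

$$|\zeta_{01}|^2=1,\qquad\zeta_{j+1,1}^2=\zeta_{j1},\qquad\zeta_{j,l+1}=\zeta_{jl}\zeta_{j1}.\tag{11}$$

View $\zeta$ as a real vector, and let $v=\mathbf 1+(\zeta-\zeta(0))/4$. On the curve, the entries of $v$ lie in $[1/2,3/2]$. Write (11) as $c(v)=0$. The map $c$ is quadratic and has one component fewer than $v$. Near the curve, define the phase $\phi=(10/\pi)\arg\zeta_{01}$, continued along the trajectory.

Solving the linearization of (11) in the order listed shows that the derivative of $v\mapsto(\phi,c(v))$ has an inverse of norm $\tilde O(1)$ on the curve. Indeed, errors are halved as $j$ increases and accumulate additively as $l$ increases. Hence, whenever $\|v-v(\phi)\|\le\eta$,

$$v-v(\phi)=\tilde O(\|c(v)\|).\tag{12}$$

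In this neighborhood, define
$$D=Dc(v)\operatorname{diag}(v),\qquad R_0=(DD^\top)^{1/2},\qquad Q=R_0^{-1}D.$$
The matrices $R_0$, $R_0^{-1}$ and the derivative of $Q$ are $\tilde O(1)$. The rows of $Q$ are orthonormal.

We also allow $\tilde O(1)$ additional positive variables $u_a$, called *gates*. Each has a target $\ell_a(v)$, an affine function with coefficients $\tilde O(\eta)$. Write $\ell_a(\phi)=\ell_a(v(\phi))$, $w=(v,u)$, and $w(\phi)=(v(\phi),(\ell_a(\phi))_a)$.

**Proposition B.2.** *Let $3\le n\le7$ and $\eta^{13}2^{-L}/5\le s\le\eta^{13}2^{-L}$. Let $E(w)$ be a polynomial of degree at most $n$ with coefficients $\tilde O(\eta^{10})$. Suppose that for $|\phi|\le2^L/4$:*

1. *$s\le\frac d{d\phi}E(w(\phi))\le2s$. Both $\nabla E(w(\phi))$ and its derivative in $\phi$ have norm at most $s^{2/3}$.*
2. *$|\partial_{il}E(w(\phi))|\le s^{2/3}$, unless $i$ or $l$ is a gate whose target is at most $s^{2/3}$.*
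3. *$\ell_a(\phi)\ge-s$ and $\ell_a'(\phi)=\tilde O\big(\eta(\ell_a(\phi)+2s)\big)$.*

*Then there are a metric in $[0,1]$, with $k=\tilde O(\eta^{-2})$, and an initial point such that $\|\nabla\mathcal J(\theta^m)\|\ge\eta^7s$ for all $m\le2^{3L/2}$. If there are no gates, the initial distribution is uniform.*

*Proof.* Set
$$\xi=\eta\sqrt s,\qquad\kappa=\eta^4\sqrt s,\qquad\gamma=\eta^6s.$$
We repeatedly use $\gamma=\eta\kappa\xi$, $\ \kappa=\eta\sqrt\gamma$, $\ \eta^6\xi=\eta^3\kappa$ and $s^{2/3}=o(\eta\xi)$. Define

$$F=\eta^6E(v,u)+\kappa\Big(y_0^\top c(v)+\sum_ay_a\big(u_a-\xi-\ell_a(v)\big)\Big).$$

The variables of Lemma B.1 are $x=(v,u,\mathbf 1+y-\bar y)$, where the vector $\bar y$ will be chosen later. Let $d$ be their number, and take $k=d\eta^{-2}$. Start at
$$v=\mathbf 1,\qquad u_a=\xi+\ell_a(0),\qquad y=\bar y.$$
Without gates, this is the uniform distribution.

Let $G_v$ and $G_a$ denote the components of $G$ belonging to $v$ and $u_a$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Define

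$$X_0=\kappa c(v),\qquad Y_0=QG_v,$$
$$X_a=\kappa\big(u_a-\xi-\ell_a(\phi)\big),\qquad Y_a=u_a\big(\kappa y_a+\chi(u_a/\xi)\,\eta^6\partial_aE\big).$$

Let $b$ range over $0$ and the gates. The *tube* is the region where $|\phi|\le2^L/4$, $\|v-v(\phi)\|\le\eta$, and $\|X_b\pm Y_b\|\le2\gamma$ for all $b$. We consider only those $\bar y$ for which the initial point is in the tube.

**Step 1: estimates in the tube.** By (12), $v-v(\phi)=\tilde O(\eta\xi)$. Also $|u_a-\xi-\ell_a(\phi)|\le2\eta\xi$. Therefore

$$u_a\ge\xi/2,\qquad w-w(\phi)=\tilde O(\xi),\qquad\nabla E(w)=\tilde O(\xi),\qquad\ell_a'=\tilde O(\eta u_a).$$

A gate with target at most $s^{2/3}$ has $u_a\le2\xi$. So condition 2 gives

$$w_l\,\partial_{il}E(w)=\tilde O(\xi)\quad\text{for all }l,\text{ unless }i\text{ is a gate with }u_i\le2\xi.\tag{13}$$

The bound on $Y_a$ gives $y_a=\tilde O(\eta)$. Then $Y_0=\kappa R_0y_0+\tilde O(\eta\kappa)$ gives $y_0=\tilde O(\eta)$. In particular, $\bar y=\tilde O(\eta)$. The coefficients of $F$ are thus $\tilde O(\eta^{16})$, so $H_F$ takes values in $[0,1]$.

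By (13), every $w_iw_l\partial_{il}E$ is $\tilde O(\xi)$, so $\Gamma=\tilde O(\kappa)$. The definitions also give

$$G_a=Y_a+\tilde O(\eta\gamma),\qquad G_{y_b}=X_b+\tilde O(\eta\gamma),\tag{14}$$

where $G_{y_b}$ is the component of $G$ belonging to the multiplier $y_b$.

Now differentiate $F$ in the direction $w'(\phi)$, with $y$ fixed. The gate constraints contribute zero. Since $Dc(v)v'(\phi)=\tilde O(\eta\xi)$, the term $\kappa y_0^\top c$ contributes $\tilde O(\eta\gamma)$. Taylor's theorem gives

$$\nabla E(w)\cdot w'=\frac d{d\phi}E(w(\phi))+(w-w(\phi))\cdot\frac d{d\phi}\nabla E(w(\phi))+\tilde O(\xi^2).$$

By condition 1, the directional derivative of $F$ lies in $[\gamma,2\gamma]$ up to $\tilde O(\eta\gamma)$.

This derivative also equals $G_v\cdot e+\sum_aG_a\ell_a'/u_a$, where $e=\operatorname{diag}(v)^{-1}v'(\phi)$. The sum is $\tilde O(\eta\gamma)$, so $G_v\cdot e\in[\gamma/2,3\gamma]$. The norm of $e$ lies between a positive constant and $\tilde O(1)$, and $Qe=\tilde O(\eta\xi)$. Hence $e/\|e\|$ and the rows of $Q$ form a nearly orthonormal basis. Together with $\|Y_0\|\le2\gamma$ and (14), this yields

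$$\gamma/\tilde O(1)\le\|G\|\le\tilde O(\gamma).\tag{15}$$

**Step 2: dynamics in the tube.** Lemma B.1 applies with $\omega=\tilde O(\eta)$. Join consecutive iterates by straight segments, each traversed in time $1/(n\lambda)$. Within a segment, and while in the tube, $G$ changes by $\tilde O(\kappa\sqrt\gamma)=\tilde O(\eta\gamma)$. Hence the interpolated path satisfies

$$\frac d{dt}\log x=-G+\tilde O(\eta\gamma).$$

In particular, $\dot\phi=\tilde O(\gamma)$ and $\dot y_b=-X_b+\tilde O(\eta\gamma)$. Putting $R_a=u_a$, we claim that

$$\dot X_b=-\kappa R_b\big(Y_b+\tilde O(\eta\gamma)\big),\qquad\dot Y_b=-\kappa R_b\big(X_b+\tilde O(\eta\gamma)\big).\tag{16}$$

We check the four cases.

- For $X_0$, use $\dot X_0=\kappa D\frac d{dt}\log v$ and $DG_v=R_0Y_0$.
- For $X_a$, use (14) and $\ell_a'\dot\phi=\tilde O(\eta u_a\gamma)$.
- For $Y_0$, we have $\dot G_v=\kappa D^\top\dot y_0+\tilde O(\eta\kappa\gamma)$. Here the terms from $E$ are bounded by (13), those from $Dc$ use $y_0=\tilde O(\eta)$, and those from $\dot y_a$ use $\nabla\ell_a=\tilde O(\eta)$. Differentiating $\operatorname{diag}(v)$ or $Q$ contributes only $\tilde O(\gamma^2)$. Finally, $QD^\top=R_0$.
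- For $Y_a$, write
$$\dot Y_a=\kappa u_a\dot y_a+Y_a\frac d{dt}\log u_a+\eta^6u_a\frac d{dt}\big(\chi(u_a/\xi)\partial_aE\big).$$
The second term is $\tilde O(\gamma^2)=\tilde O(\eta\kappa u_a\gamma)$. The third vanishes for $u_a\le2\xi$. Otherwise it is $\tilde O(\eta^6u_a\xi\gamma)$, by (13) and $\partial_aE=\tilde O(\xi)$.

Let $U_b=X_b-Y_b$ and $S_b=X_b+Y_b$. By (16),

$$\dot U_b=\kappa R_b\big(U_b+\tilde O(\eta\gamma)\big),\qquad\dot S_b=-\kappa R_b\big(S_b+\tilde O(\eta\gamma)\big).$$

Each $R_b$ is positive definite with condition number $\tilde O(1)$. So $\|U_b\|$ strictly increases whenever it lies in $[\gamma/2,2\gamma]$, and $\|S_b\|$ strictly decreases whenever it lies there.

**Step 3: choosing $\bar y$.** Initially $X=0$ and $S=-U$. The map from $\bar y$ to the initial $U$ is affine and block triangular, with invertible diagonal blocks $-\kappa R_b$. We may therefore parameterize the runs by their initial $U$ in

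$$\mathcal B=\{U:\|U_b\|\le\gamma\text{ for all }b\}.$$

Consider the first $M=\lfloor2^{3L/2}\rfloor$ steps. While a run is in the tube, we have
$$\|S_b\|\le\gamma,\qquad v-v(\phi)=\tilde O(\eta\xi),\qquad|\phi|=\tilde O(M\sqrt\gamma)=o(2^L).$$
So the run cannot leave the tube before $U$ reaches $\partial\mathcal B$.

Suppose that every run reaches $\partial\mathcal B$ within $M$ steps. By Lemma B.1, the paths depend continuously on the parameter up to, and slightly beyond, the first hitting time. By Step 2, they cross the boundary strictly. Hence the hitting time and hitting point are continuous in the parameter. On $\partial\mathcal B$, the hitting point is the parameter itself.

We obtain a retraction of $\mathcal B$ onto its boundary, contradicting Brouwer's theorem. Some run therefore stays in the tube for $M$ steps. For this run, (15) and Lemma B.1 give $\|\nabla\mathcal J\|\ge\eta\gamma=\eta^7s$. ∎

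Since $\eta^7s\ge2^{-L}L^{-O(C_0)}$, Proposition B.2 gives the exponent $3/2$ in Theorem 3.5. It remains to construct $E$.

### B.5 Three Hyper-parameters

**Ideal values of the gates.** Let $b_0(t)=\exp(-1/(9/16-t^2))$ for $|t|<3/4$, and let $b_0(t)=0$ otherwise. Put $b(t)=b_0(t)/\sum_{r\in\mathbb Z}b_0(t-r)$. The integer translates of $b$ sum to one.

Let $j_0=\log_2(1/\eta)$. Use variables $t_j$ for $j_0\le j\le L$, and $a_{jr}$ for $j_0\le j<L$ and $r\in\mathbb Z/20\mathbb Z$. Their ideal values are

$$a_{jr}=\sum_{q\equiv r}b(\phi_j-q),\qquad t_j=\phi_j-\sum_{q\in\mathbb Z}q\,b(\phi_j-q).\tag{17}$$

These are $20$-periodic in $\phi_j$, and $|t_j|\le1$. At level $L$, use the constants $a_{L0}=1$ and $a_{Lr}=0$ for $r\ne0$. They agree with (17), because $|\phi_L|\le1/4$.

**The cubic.** Let $\sigma_j=\sum_ra_{jr}$, and let $\langle r\rangle$ be the representative of $r$ in $(-10,10]$. With sums over $j_0\le j<L$, define

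$$P_j=\sigma_{j+1}t_j-2\sigma_jt_{j+1}+\sum_{r,q}\langle r-2q\rangle a_{jr}a_{j+1,q},$$
$$E_0=t_L+\sum_j2^{j-L}P_j,\qquad E_1=t_L+\sum_j2^{j-L}P_j\,(3-\sigma_j-\sigma_{j+1}).$$

Let $\Lambda_{jr}=\partial E_0/\partial a_{jr}$, which is affine. Put

$$\nu_{jr}=\sum_{q\notin\{r-1,r,r+1\}}a_{jq},\qquad E_2=E_1-\sum_{j,r}a_{jr}\nu_{jr}\Lambda_{jr}.$$

Then $E_2$ is a cubic with bounded coefficients.

**Derivatives of $E_1$.** Fix $\phi$. Call $a_{jr}$ *near* if $r$ has a representative $\tilde r$ with $|\tilde r-\phi_j|<3$, and call every $t_j$ near. Restrict to the subspace on which all other variables vanish.

On this subspace, $|\tilde r-2\tilde q|<9$ in every surviving term of $P_j$. Hence

$$P_j=\sigma_j\sigma_{j+1}(\Phi_j-2\Phi_{j+1}),\qquad\Phi_j=\frac{t_j+\sum_r\tilde r\,a_{jr}}{\sigma_j}.$$

At the ideal point, $\sigma_j=1$ and $\Phi_j=\phi_j$, so $\Phi_j-2\Phi_{j+1}=0$. Moreover, $\sigma\sigma'(3-\sigma-\sigma')-1$ and its gradient vanish at $(1,1)$. Thus, on this subspace, $E_1$ has the same value, gradient and Hessian at the ideal point as

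$$\Phi_L+\sum_j2^{j-L}(\Phi_j-2\Phi_{j+1})=2^{j_0-L}\Phi_{j_0}.\tag{18}$$

The first two derivatives of $\Phi_{j_0}$ are $O(1)$, since shifting all $\tilde r$ by one integer only changes it by a constant. So the first two derivatives of $E_1$ in the near variables are $O(2^{j_0-L})$.

**Derivatives of $E_2$.** At each level, at most two variables $a_{jr}$ have nonzero ideal values, and they are adjacent. Hence $E_2=E_1$ on the subspace where the remaining $a_{jr}$ vanish. By (18), $E_2=2^{-L}\phi$ on the ideal curve. Its second derivatives there are $O(2^{j_0-L})$, unless one of the two variables is an $a_{jr}$ with ideal value zero.

On the ideal curve, $\nabla E_1=\nabla E_0$ and $a_{jr}\nu_{jr}=0$. Therefore

$$\frac{\partial E_2}{\partial t_j}=\frac{\partial E_1}{\partial t_j},\qquad\frac{\partial E_2}{\partial a_{jr}}=(1-\nu_{jr})\Lambda_{jr}-\sum_{q\notin\{r-1,r,r+1\}}a_{jq}\Lambda_{jq}.$$

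If $a_{jr}$ is not near, then $\nu_{jr}=1$ and $a_{jr}=0$ for all phases close to $\phi$. So only derivatives of $E_1$ in near variables survive in these formulas. By (18), every component of $\nabla E_2$, and its derivative in $\phi$, is $O(2^{j_0-L})$.

**Affine targets.** The function $b$ belongs to the Gevrey class of order $2$. The Fourier coefficients of (17), as functions of $\phi_j$, therefore decay as $O(e^{-c\sqrt l})$ for some $c>0$. Truncation at frequency $L^3$ gives affine functions of $v$ with bounded coefficients and $C^1$ error at most $2^{-10L}$.

Take $\eta a_{jr}$ and $\eta(t_j+2)$ as the gates, and use the corresponding truncations as targets. Let $E$ be $\eta^{13}E_2$ written in these variables, and let $s=\frac23\eta^{13}2^{-L}$. The coefficients of $E$ are $\tilde O(\eta^{10})$, and conditions 1 and 2 follow from the estimates above.

Finally, the formula for $b$ gives
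$$|b'|=O\big(b\log^2(2/b)\big)=O\big(L^2(b+2^{-10L})\big).$$
Since $d\phi_j/d\phi\le\eta$ and $t_j+2\ge1$, condition 3 holds. Proposition B.2 now proves Theorem 3.5 for $n=3$. ∎

### B.6 Seven Hyper-parameters with Uniform Initialization

We use no gates. Write $\zeta_j=\zeta_{j1}$, and put
$$e_j=|\zeta_j|^2-1,\qquad I_j=\operatorname{Im}(\zeta_j\bar\zeta_{j+1}^2).$$
Both quantities vanish on the curve. With sums over $0\le j<L$, define the polynomial of degree seven

$$E_3=\operatorname{Im}\zeta_L\Big[1-\frac{e_L}2+\frac{3e_L^2}8-\frac12\Big(\sum_j2^{j-L}I_j\Big)^2\Big]+\operatorname{Re}\zeta_L\sum_j2^{j-L}I_j\Big(1-\frac{e_j}2-e_{j+1}-\frac{e_L}2\Big).$$

This is the expansion, through second order in the $e_j$ and $I_j$, of

$$\sin\Big(\arg\zeta_L+\sum_j2^{j-L}\arg(\zeta_j\bar\zeta_{j+1}^2)\Big)=\sin\big(2^{-L}\arg\zeta_0\big).$$

The arguments on the left are principal values, and the branch on the right equals $\pi\phi/10$ on the curve.

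Hence the gradient and Hessian of $E_3$ are $O(2^{-L})$ on the curve, and $E_3=\sin(\pi\phi_L/10)$ there. Proposition B.2 applies with $E=\eta^{13}E_3$ and $s=\eta^{13}2^{-L}/5$. Since there are no gates, the initial distribution is uniform. This completes the proof of Theorem 3.5. ∎
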